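# A Runge Phenomenon for Online Regularized Learning in Reproducing Kernel Hilbert Space With Non-Stationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions outside the reproducing kernel Hilbert space (RKHS) the online regularized algorithm can learn from persistently exciting, non-stationary data. For every continuous kernel with a dense RKHS, we construct independent inputs whose densities converge uniformly to one and for which, given a generic continuous target, the output is almost surely unbounded in $L^2$. The random Tikhonov regularization path nevertheless converges. For the Gaussian kernel on an interval, we characterize the learnable targets. A target is learned under all sufficiently small fluctuations of the input density if and only if it is real analytic, and under all fluctuations of bounded ratio if and only if it is entire. For fluctuations of small relative size $\delta$, the critical width of the region of analyticity has exact order $\delta^2$. We also determine the drift speeds under which every continuous target is learned.

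## I. Introduction

A universal kernel allows a learning algorithm to approximate functions that do not belong to its RKHS. This matters especially for the Gaussian kernel, whose RKHS contains only restrictions of entire functions. We study whether online learning keeps this ability when the input distribution changes with time.

### A. Online learning in RKHS with i.i.d. data

Smale and Yao [2] and Tarrès and Yao [3] analyzed the online regularized algorithm by comparing its output with the Tikhonov solution. Ying and Pontil [4] and Dieuleveut and Bach [5] obtained $L^2$ convergence of online kernel algorithms for regression functions that may lie outside the RKHS. For i.i.d. data and a dense RKHS, the smoothness of the target therefore affects only the rate.

### B. Online learning with non-stationary data

Smale and Zhou [6] and Hu and Zhou [7] treated marginal distributions that converge exponentially or polynomially fast. Chen, Li and Zhang [1] replaced convergence by an RKHS persistence of excitation (PE) condition and slow variation of a random Tikhonov regularization path. Their theorems, like those of [8], assume that the target lies in the RKHS. Online-to-batch arguments [9] need no such assumption, but they control averages of the outputs.

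One experiment in [1, Section VI] goes beyond this theory. It applies the Gaussian kernel to $|x-2|+|x-4|$ with non-stationary inputs, and the outcome is interpreted as recovery of a best approximation in the RKHS. Since this RKHS is dense in $L^2$, the approximation error can be made arbitrarily small. This suggests our question: **which targets are learned from every uniformly exciting data stream?** We know of no earlier answer, and of no earlier example in which drifting inputs make this algorithm unbounded.

### C. Related instability phenomena

Amortila, Cao and Krishnamurthy [10] showed that one covariate shift can multiply the misspecification error of batch least squares by the density ratio. Banman et al. [11] showed that covariate shift can destabilize stochastic gradient descent with momentum. Here there is no momentum, and the amplification is unbounded however close the density ratio is to one.

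Our proofs draw on several known ideas. Sequential least squares was treated as a product of projections in [12]. Rough time dependence can destroy the regularity of evolution equations governed by forms [13], [14], and switching between stable linear systems can be unstable [17]. The results parallel the theorems of Faber and Runge on polynomial interpolation [15]. A Runge phenomenon caused by the placement of nodes is known for Gaussian interpolation [16]. The one found here is caused by the order in which input distributions occur.

### D. Main contributions

Let $a_k$ be the gain, $\lambda_k$ the regularization parameter, and $\delta$ the relative size of the density fluctuations.

1. For general kernels and dependent data, the squared approximation error is amplified by at most $(1-\delta^2)^{-1}$ for each eigenvalue between $\lambda_k$ and the drift speed (Theorem 4.1).
2. No kernel learns all continuous targets under PE, even with independent inputs and uniformly convergent densities (Theorem 4.2).
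3. For the Gaussian kernel, we give convergence and divergence thresholds of the same order $\delta^2$ for the Bernstein ellipse of the target. Divergence holds for *every* target below the lower threshold (Theorem 5.1).
4. For that kernel, a density change of $O(a_k\lambda_k\omega_k)$ per step guarantees consistency for all continuous targets if and only if $\omega_k$ grows at most like a power of $\ln k$ (Theorem 5.2).

Sections II and III introduce the model and the algorithm. Section IV treats general kernels and Section V the Gaussian kernel. Examples and conclusions follow in Sections VI and VII, and the appendices contain the proofs.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\gamma)$ or of $\ell^2$. A subscript $p$ refers to $L^2(p\,d\gamma)$, and a subscript $K$ to the RKHS $\mathscr H_K$. Positive constants $c,C$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

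## II. Statistical learning model in RKHS

The observations are
$$y_k=f^\star(x_k)+v_k,\qquad k\ge0.$$
The next two assumptions are in force throughout.

**Assumption 2.1.** The set $\mathscr X\subset\mathbb R^d$ is compact, and $\gamma$ is a nonatomic Borel probability measure with support $\mathscr X$. The kernel $K$ is continuous and positive definite, $\mathscr H_K$ is dense in $L^2$, and $f^\star\in C(\mathscr X)$.

**Assumption 2.2.** The sequence $(x_k,v_k)$ is adapted to a filtration $(\mathcal F_k)$, with $\mathbb E[v_kK_{x_k}|\mathcal F_{k-1}]=0$ and $\mathbb E[v_k^2|\mathcal F_{k-1}]\le\beta$ for a constant $\beta$.

**Definition 2.1.** Let $0<\delta<1$. A data stream has *contrast at most $\delta$* if the law of $x_k$ given $\mathcal F_{k-1}$ has a density $p_k$ with respect to $\gamma$ and, for some constant $p_\circ>0$,
$$|p_k/p_\circ-1|\le\delta\quad\text{a.s. for all }k.$$
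We use the same term for a family of densities. A *schedule* is a deterministic sequence $(p_k)$, in which case the inputs are independent.

For a bounded density $p$, put $T_pu=\int u(x)K_x\,p(x)\,d\gamma(x)$. With $\kappa=\max_xK(x,x)$,
$$\langle T_pu,g\rangle_K=\langle u,g\rangle_p,\qquad \|T_pu\|_K^2\le\kappa\|u\|_p^2 .\tag{1}$$
Thus $T_p$ is self-adjoint and positive, with norm at most $\kappa$, on both $\mathscr H_K$ and $L^2(p\,d\gamma)$. Let $\mu_0\ge\mu_1\ge\dots>0$ be the eigenvalues of $L=T_1$. Its eigenfunctions $\varphi_n$ form an orthonormal basis of $L^2$, and the $\sqrt{\mu_n}\varphi_n$ form one of $\mathscr H_K$.

**Remark 2.1.** Contrast at most $\delta$ implies $\frac{1-\delta}{1+\delta}\le p_k\le\frac{1+\delta}{1-\delta}$. Hence $T_{p_k}\succeq\frac{1-\delta}{1+\delta}L$ on $\mathscr H_K$. Every such stream satisfies the RKHS PE condition [1, Definition 4.1] with window length one.

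## III. Online learning algorithm in RKHS

### A. Random Tikhonov regularization path

The path of [1] remains well defined for $f^\star\notin\mathscr H_K$:
$$f_{\lambda,k}=\arg\min_{g\in\mathscr H_K}\big(\|g-f^\star\|_{p_k}^2+\lambda_k\|g\|_K^2\big).$$
The approximation error
$$\mathcal A(\lambda)=\min_{g\in\mathscr H_K}\big(\|g-f^\star\|^2+\lambda\|g\|_K^2\big)=\sum_n\frac{\lambda}{\mu_n+\lambda}\langle f^\star,\varphi_n\rangle^2$$
tends to zero with $\lambda$.

**Proposition 3.1.** If the contrast is at most $\delta$, then $\|f_{\lambda,k}-f^\star\|^2\le\frac{1+\delta}{1-\delta}\mathcal A(\lambda_k)$ a.s.

### B. Online regularized learning algorithm

The algorithm is
$$f_{k+1}=f_k-a_k\big((f_k(x_k)-y_k)K_{x_k}+\lambda_kf_k\big),\qquad f_0=0.\tag{2}$$
We always impose the following condition, which covers every choice of parameters allowed in [1].

**Condition 3.1.** $a_k=\alpha_1(k+1)^{-\tau_1}$ and $\lambda_k=\alpha_2(k+1)^{-\tau_2}$, where $\alpha_1,\alpha_2>0$, $0<2\tau_2<\tau_1$ and $\tau_1+\tau_2<1$.

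For a schedule, $\mathbb Ef_k=\Lambda_kf^\star$, where the compact operators $\Lambda_k$ on $L^2$ are defined by
$$\Lambda_0=0,\qquad\Lambda_{k+1}=\big(I-a_k(T_{p_k}+\lambda_kI)\big)\Lambda_k+a_kT_{p_k}.\tag{3}$$

**Definition 3.1.** The algorithm is *consistent* if $\mathbb E\|f_k-f^\star\|^2\to0$. A schedule is *divergent for $f^\star$* if $\sup_k\|\Lambda_kf^\star\|=\infty$.

**Proposition 3.2.** If a schedule is divergent for $f^\star$, then for every noise satisfying Assumption 2.2, including zero noise,
$$\limsup_k\mathbb E\|f_k-f^\star\|^2=\infty,\qquad\limsup_k\|f_k-f^\star\|=\infty\ \text{ a.s.}$$

Both propositions are proved in Appendix A.

## IV. Convergence and divergence analysis

We measure the drift by a deterministic nondecreasing sequence $\omega_k\ge1$ such that
$$\|p_{k+1}-p_k\|_\infty\le Ca_k\lambda_k\omega_k\quad\text{a.s.}\tag{4}$$
Every stream of contrast at most $\delta$ satisfies (4) with $\omega_k=k+1$.

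**Theorem 4.1.** Suppose that the stream has contrast at most $\delta$ and satisfies (4). Let $J_k=\#\{n:\lambda_k<\mu_n\le\omega_k\lambda_k\}$. Then, with $C$ independent of $k$,
$$\mathbb E\|f_k-f^\star\|^2\le C(1-\delta^2)^{-J_k}\big(\mathcal A(\lambda_k)+a_k\lambda_k^{-2}\big).\tag{5}$$
Moreover, $k^{-1}\sum_{k/2\le i<k}\mathbb E\|f_i-f^\star\|^2\to0$.

Taking $\omega_k=1$ gives $J_k=0$ and the following consequence.

**Corollary 4.1.** If the contrast is at most $\delta$ and $\|p_{k+1}-p_k\|_\infty\le Ca_k\lambda_k$ a.s., then the algorithm is consistent for every continuous target.

Without a restriction on the drift, this conclusion fails for every kernel.

**Theorem 4.2.** For every $0<\delta<1$, there is a schedule with $\|p_k-1\|_\infty\le\delta$ and $\|p_k-1\|_\infty\to0$ that is divergent for all $f^\star$ in a dense $G_\delta$ subset of $C(\mathscr X)$.

The proofs are in Appendix B.

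**Remark 4.1.** In Theorem 4.2 the regularization path converges to $f^\star$, so the failure lies in tracking it. By the last assertion of Theorem 4.1 and convexity, averaging the outputs over $k/2\le i<k$ restores consistency, as online-to-batch arguments [9] suggest.

**Remark 4.2.** Corollary 4.1 allows dependent inputs and, unlike [6], [7], marginals that do not converge. Corollary V.1 of [1] assumes $f^\star\in\mathscr H_K$, independence, and a drift of $O(a_k\lambda_k^2)$ in a dual Hölder norm. Our drift is larger but is measured in a stronger norm, so neither drift hypothesis contains the other.

## V. Special case with the Gaussian kernel

Let $\mathscr X=[-1,1]$, $d\gamma=dx/2$ and $K(x,y)=e^{-b(x-y)^2}$, with any fixed $b>0$. The Bernstein ellipse with parameter $r>1$ has foci $\pm1$ and semi-axes summing to $r$. Let $r(f^\star)$ be the supremum of those $r$ for which $f^\star$ extends holomorphically to its interior. Put $r(f^\star)=1$ if $f^\star$ is not real analytic on $[-1,1]$. Define
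$$r_+(\delta)=\frac1{\sqrt{1-\delta^2}},\qquad r_-(\delta)=\max\Big\{e^{\delta^2/400},\ \coth\frac{\pi^2}{8\operatorname{artanh}\delta}\Big\}.$$

**Theorem 5.1.** Let $f^\star\in C[-1,1]$ and $0<\delta<1$.

(i) If $r(f^\star)>r_+(\delta)$, the algorithm is consistent for every stream of contrast at most $\delta$.

(ii) If $r(f^\star)<r_-(\delta)$, some schedule of real analytic densities with contrast at most $\delta$ is divergent for $f^\star$.

Both $\ln r_+(\delta)$ and $\ln r_-(\delta)$ have order $\delta^2$ as $\delta\to0$, and both tend to infinity as $\delta\to1$. Neither depends on the bandwidth or on the parameters in Condition 3.1.

**Corollary 5.1.** Let $f^\star\in C[-1,1]$.

(i) There is a $\delta>0$ for which all streams of contrast at most $\delta$ give consistency if and only if $f^\star$ is real analytic.

(ii) This holds for every $\delta<1$ if and only if $f^\star$ extends to an entire function.

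(iii) If $f^\star$ is not real analytic, it has a divergent schedule with $\|p_k-1\|_\infty\to0$ and $\|p_{k+1}-p_k\|_\infty\le a_k\lambda_kk^{o(1)}$.

**Theorem 5.2.** Fix $0<\delta<1$ and a nondecreasing sequence $\omega_k\ge1$. The algorithm is consistent for all continuous targets and all streams of contrast at most $\delta$ satisfying (4) if and only if
$$\ln\omega_k=O(\ln\ln k).$$

Appendix C proves these results.

**Remark 5.1.** The mechanism is as follows. For the Gaussian kernel, successive polynomial degrees relax on widely separated time scales. Holding a density for a suitable time therefore refits the components of degree at most $n$ and leaves the higher ones almost unchanged. The refitted coefficient of degree $n$ is a linear combination of the higher coefficients, with weights determined by the density. Using shorter and shorter holding times runs an autoregression downward in the degree. Each fixed density gives a stable autoregression, but switching between densities can make it grow exponentially. Only exponential decay of the target's coefficients can offset this growth.

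## VI. Examples

*The misspecified target of [1].* The kernel $e^{-(x-y)^2}$ on $[-1,5]$ corresponds to $b=9$. The target $|x-2|+|x-4|$ is learned with vanishing error under the hypotheses of Corollary 4.1, so model mismatch alone leaves no asymptotic error. By Corollary 5.1, the output is unbounded for some independent inputs whose densities tend uniformly to the uniform density. The densities simulated in [1] vanish near alternating endpoints, so that particular stream falls outside Definition 2.1.

*Runge's function.* For $f^\star(x)=1/(1+25x^2)$ we have $r(f^\star)=(1+\sqrt{26})/5\approx1.2198$. Let $Q=(1+\delta)/(1-\delta)$ be the ratio of the upper and lower density bounds. For $Q=3.6$ we have $r_+\approx1.2122$, so every stream gives consistency. For $Q=8.5$ we have $r_-\approx1.2214$, so some schedule is divergent.

These schedules are worst-case constructions. For the Gaussian kernel the divergence is also slow, since (5) and (C.2) bound the mean square error by $k^{O(1/\ln\ln k)}$.

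## VII. Conclusions

For targets outside the RKHS, persistence of excitation does not ensure that the online regularized algorithm stays bounded. With the Gaussian kernel on an interval, robustness to small drifts is equivalent to analyticity of the target. Slow drift or averaging restores consistency for all continuous targets. We have not determined the best constant in the $\delta^2$ law, the order of the threshold as $\delta\to1$, or the learnable class in higher dimensions.

## Appendix A. Proofs in Section III

Write $e_k=f_k-f^\star$ and $f_{k+1}=f_k-a_kG_k$. Then
$$\mathbb E[G_k|\mathcal F_{k-1}]=T_{p_k}e_k+\lambda_kf_k,\qquad\mathbb E\|G_k\|_K^2\le C(1+\mathbb E\|f_k\|_K^2).\tag{A.1}$$
We have $-2\langle e_k,f_k\rangle_{p_k}\le\|f^\star\|_\infty^2$ and $a_k=o(\lambda_k)$. Expanding the square therefore gives, for large $k$,
$$\mathbb E\|f_{k+1}\|_K^2\le(1-a_k\lambda_k)\mathbb E\|f_k\|_K^2+Ca_k.$$
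Since $\lambda_k$ decreases, induction yields
$$\mathbb E\|f_k\|_K^2+\mathbb E\|G_k\|_K^2\le C/\lambda_k.\tag{A.2}$$

**Proof of Proposition 3.1.** As $p_\circ(1+\delta)\ge1$, the minimum defining $f_{\lambda,k}$ is at most $p_\circ(1+\delta)\mathcal A(\lambda_k)$. It is at least $p_\circ(1-\delta)\|f_{\lambda,k}-f^\star\|^2$. ∎

**Proof of Proposition 3.2.** The fluctuation $\Delta_k=f_k-\Lambda_kf^\star$ satisfies
$$\Delta_{k+1}=\big(I-a_k(T_{p_k}+\lambda_kI)\big)\Delta_k-a_k\big(G_k-\mathbb E[G_k|\mathcal F_{k-1}]\big).$$
Hence $\mathbb E\|\Delta_{k+1}\|_K^2\le(1-a_k\lambda_k)\mathbb E\|\Delta_k\|_K^2+Ca_k^2/\lambda_k$ for large $k$. Since $a_k=o(\lambda_k^2)$, these moments are bounded. Along a subsequence on which $\|\Lambda_kf^\star\|\to\infty$, Fatou's lemma gives $\liminf\|\Delta_k\|<\infty$ a.s. This proves the almost sure assertion. The other follows from Jensen's inequality. ∎

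## Appendix B. Proofs in Section IV

**Proof of Theorem 4.1.** Fix a large $k$, and put
$$a=a_k,\quad\lambda=\lambda_k,\quad\nu=\omega_k\lambda,\quad J=J_k,\quad\zeta=\mathcal A(\lambda)+a\lambda^{-2}\ge c/k.$$
All instants $i$ below lie in $[k/2,k]$, so $a\le a_i\le2a$ and $\lambda\le\lambda_i\le2\lambda$. By (A.2),
$$\mathbb E\|e_i\|^2\le Ck,\qquad a_i^2\mathbb E\|G_i\|_K^2\le Ca_i\lambda\zeta.$$

Let $h=\lceil k/\ln^2k\rceil$. Since $Cke^{-ca\lambda h}\le\zeta$ for large $k$, we have the following fact.

(S) If $0\le X_i\le Ck$ and $X_{i+1}\le(1-a_i\theta)X_i+a_i\theta B$ for $i\ge i_0$, where $B\ge0$ and $c\lambda\le\theta\le C$, then $X_i\le B+\zeta$ for $i\ge i_0+h$.

In proving (5) we may assume $(1-\delta^2)^{-J}\le k^2$, since otherwise it follows from $\mathbb E\|e_k\|^2\le Ck$. Then $J=O(\ln k)$, and $[k/2,k]$ has room for $J+2$ successive applications of (S).

Let $Q_n$ project onto the span of $\varphi_0,\dots,\varphi_{n-1}$. It is orthogonal in both $L^2$ and $\mathscr H_K$. Put $N=\#\{n:\mu_n>\lambda\}$, $g=Q_Nf^\star$ and $d_i=f_i-g$. Then
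$$\|g-f^\star\|^2+\lambda\|g\|_K^2\le2\mathcal A(\lambda).$$

*Step 1: eigenvalues at most $\lambda$.* We use
$$-2\langle e_i,d_i\rangle_{p_i}\le-\|e_i\|_{p_i}^2+\|g-f^\star\|_{p_i}^2,\qquad-2\langle f_i,d_i\rangle_K\le-\|d_i\|_K^2+\|g\|_K^2.$$
With (A.1), these give
$$\mathbb E\|d_{i+1}\|_K^2\le(1-a_i\lambda)\mathbb E\|d_i\|_K^2-a_i\mathbb E\|e_i\|_{p_i}^2+Ca_i\zeta.$$
Summing over $i$ bounds the average in the theorem by $C(\zeta+1/(ka\lambda))\to0$, whatever the value of $J$. By (S), after $h$ steps we have $\lambda\mathbb E\|d_i\|_K^2\le C\zeta$. From then on,
$$\lambda\mathbb E\|f_i\|_K^2\le C\zeta,\qquad\mathbb E\|(I-Q_N)e_i\|^2\le B_N:=C\zeta.\tag{B.1}$$

*Step 2: eigenvalues in $(\lambda,\nu]$.* For $n\le N$ we have $Q_ne_i=Q_nd_i$, so $-2\langle f_i,Q_ne_i\rangle_K\le\|g\|_K^2$. The contrast bound gives
$$-2\langle e_i,Q_ne_i\rangle_{p_i}\le p_\circ\big(-2\|Q_ne_i\|^2+2\delta\|e_i\|\|Q_ne_i\|\big)\le p_\circ\big(\delta^2\|e_i\|^2-\|Q_ne_i\|^2\big).$$
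Thus $W_n(i)=\mathbb E\|Q_ne_i\|_K^2$ satisfies
$$W_n(i+1)\le W_n(i)-a_ip_\circ\Big[(1-\delta^2)\mathbb E\|Q_ne_i\|^2-\delta^2\mathbb E\|(I-Q_n)e_i\|^2\Big]+Ca_i\zeta.\tag{B.2}$$
For $n\ge1$ we also have
$$\mathbb E\langle e_i,\varphi_{n-1}\rangle^2\le\mu_{n-1}W_n(i)\le\mathbb E\|Q_ne_i\|^2.$$
Suppose that $\mathbb E\|(I-Q_n)e_i\|^2\le B_n$ from some instant on. Apply (S) to $\mu_{n-1}W_n$ with $\theta=p_\circ(1-\delta^2)\mu_{n-1}$. After $h$ further steps,
$$\mathbb E\|(I-Q_{n-1})e_i\|^2\le B_{n-1}:=\frac{B_n}{1-\delta^2}+C\zeta.$$
After $J$ repetitions we reach $n_0=N-J$, with $B:=B_{n_0}\le C(1-\delta^2)^{-J}\zeta$. If $n_0=0$, this proves (5).

*Step 3: eigenvalues above $\nu$.* Suppose $n_0>0$, so that $\lambda\le\nu<\kappa$. Put $Y_i=\mathbb E\|e_i\|_{p_i}^2$. By (1),
$$-2\langle e_i,T_{p_i}e_i+\lambda_if_i\rangle_{p_i}=-2\langle T_{p_i}e_i,T_{p_i}e_i+\lambda_if_i\rangle_K\le\lambda_i^2\|f_i\|_K^2.$$
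So (B.1) gives $\mathbb E\|e_{i+1}\|_{p_i}^2\le Y_i+Ca_i\lambda\zeta$. Changing the density and using (4), we obtain
$$Y_{i+1}\le Y_i+Ca_i\nu(Y_i+\zeta).$$
Let $U_i=\mathbb E\|Q_{n_0}e_i\|^2$. Then $Y_i\le C(U_i+B)$ and $\nu W_{n_0}(i)\le U_i$. For a sufficiently large constant $C_1$, (B.2) shows that $X_i=Y_i+C_1\nu W_{n_0}(i)$ satisfies
$$X_{i+1}\le X_i-a_i\nu U_i+Ca_i\nu(B+\zeta)\le(1-ca_i\nu)X_i+Ca_i\nu(B+\zeta).$$
A final application of (S) proves (5). ∎

For the divergence results, put $\tilde a_i=a_i/(1-a_i\lambda_i)$. We consider only instants so late that $a_i\lambda_i\le1/2$ and $\tilde a_i\le\min\{1,1/\kappa\}$. For an interval $\mathcal I$ of such instants, define its *duration* and *propagator* by
$$t=\sum_{i\in\mathcal I}\tilde a_i,\qquad\Psi=\prod_{i\in\mathcal I}(I-\tilde a_iT_{p_i}),$$
with later factors on the left. Its *variation* is the sum of $\|p_{i+1}-p_i\|_\infty$ over consecutive instants of $\mathcal I$. By (3), the mean error $\bar e_i=\Lambda_iu-u$ for a target $u\in L^2$ satisfies
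$$\bar e_{i+1}=(1-a_i\lambda_i)(I-\tilde a_iT_{p_i})\bar e_i-a_i\lambda_iu.\tag{B.3}$$

**Lemma B.1.** Let the densities of a schedule lie between two positive constants, and let $u\in L^2$ and $g\in\mathscr H_K$.

(a) $\|\Psi u-u\|_K\le C\sqrt t\,\|u\|$.

(b) If the variation on $\mathcal I$ is at most $V$, then $\|\Psi u\|\le C_V\|u\|$ and $\|\Psi g\|\le C_V(1+t)^{-1/2}\|g\|_K$.

(c) If the variation on $[k/2,k]$ is at most $V$ and $k$ is large, then
$$\|\Lambda_kg-g\|\le C_V\sqrt{\lambda_k}\,\|g\|_K,\qquad\|\Lambda_ku\|\le\frac{C_V}{\sqrt{\lambda_k}}\max_{k/2\le i<k}\|T_{p_i}u\|_K+\frac{\|u\|}k.$$

*Proof.* (a) Write the successive images of $u$ as $u+h_i$. By (1),
$$\|h_{i+1}\|_K^2-\|h_i\|_K^2\le\tilde a_i\big(\|u+h_i\|_{p_i}^2-2\langle u+h_i,h_i\rangle_{p_i}\big)\le\tilde a_i\|u\|_{p_i}^2.$$
Now sum over $i$.

(b) The $i$th factor is a contraction for $\|\cdot\|_{p_i}$. Passing to $\|\cdot\|_{p_{i+1}}$ costs a factor $1+C\|p_{i+1}-p_i\|_\infty$. This proves the first bound, also on subintervals. The successive images $g_i$ of $g$ satisfy $\|g_{i+1}\|_K^2\le\|g_i\|_K^2-\tilde a_i\|g_i\|_{p_i}^2$. Hence
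$$t\|\Psi g\|^2\le C_V\sum_i\tilde a_i\|g_i\|^2\le C_V\|g\|_K^2.$$
Together with $\|\Psi g\|\le\sqrt\kappa\|g\|_K$, this gives the second bound.

(c) Solve (B.3) for $g$, and (3) for $u$, from the instant $\lceil k/2\rceil$. By (3), $\|\Lambda_iu\|_K\le Ci\|u\|$. The initial term is therefore at most $C_Vke^{-cka_k\lambda_k}$ times the $L^2$ norm of the target, and this factor is eventually below $1/k$. The forcing terms are $-a_i\lambda_ig$ and $a_iT_{p_i}u$, respectively. If $t_{i,k}$ is the duration of $\{i+1,\dots,k-1\}$, comparison with an integral gives
$$\sum_ia_i(1+t_{i,k})^{-1/2}e^{-\lambda_kt_{i,k}/2}\le C\lambda_k^{-1/2}.$$
Both estimates now follow from (b). ∎

**Proof of Theorem 4.2.** Fix $0<\eta\le\delta$ and $J\ge2$. We show that any finite schedule of bounded densities has a continuation with $|p_i-1|\le\eta$, ending at an instant $k'$ with
$$\|\Lambda_{k'}\|_{C(\mathscr X)\to L^2}\ge(1+\eta^2/3)^{(J-1)/2}-2.\tag{B.4}$$
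The theorem then follows from the Banach–Steinhaus theorem, by repeating the construction with $\eta\to0$ and $J\eta^2\to\infty$.

Since $\gamma$ is nonatomic, there are independent symmetric signs $\xi_1,\xi_2,\dots$ on $(\mathscr X,\gamma)$. Given $n_1<\dots<n_J$, put $S_J=\xi_{n_J}$ and, for $j=J-1,\dots,1$,
$$c_j=\eta\int|S_{j+1}|\,d\gamma,\qquad S_j=S_{j+1}+c_j\xi_{n_j},\qquad q_j=1-\eta\,\xi_{n_j}\operatorname{sgn}S_{j+1}.$$
Each $q_j$ is a density, and the $c_j$ do not depend on the indices. Khintchine's inequality $\int|S_{j+1}|\,d\gamma\ge\|S_{j+1}\|/\sqrt3$ gives
$$\|S_1\|^2\ge(1+\eta^2/3)^{J-1}.$$

The function
$$q_jS_j=S_{j+1}+\xi_{n_j}\big(c_j-\eta|S_{j+1}|\big)-\eta c_j\operatorname{sgn}S_{j+1}$$
has conditional mean zero given $\xi_{n_j}$. So it belongs to $\mathcal W_{n_{j+1}}$, where $\mathcal W_n$ is the closed span of the finite products of distinct $\xi_i$ having a factor with $i\ge n$. These spaces decrease to $\{0\}$, and $L:L^2\to\mathscr H_K$ is compact. Therefore
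$$\|T_{q_j}S_j\|_K=\|L(q_jS_j)\|_K\to0\quad\text{as }n_{j+1}\to\infty,$$
uniformly in the other indices.

Let $\Psi_j$ be any propagator with constant density $q_j$ and duration in $[t^{(j)},2t^{(j)}]$. We have $\Psi_jS_{j+1}-S_j=(\Psi_j-I)S_j-c_j\Psi_j\xi_{n_j}$. Telescoping the first term and applying Lemma B.1(b) to the second gives
$$\|\Psi_jS_{j+1}-S_j\|\le Ct^{(j)}\|T_{q_j}S_j\|_K+Cc_j\inf_{g\in\mathscr H_K}\Big(\|\xi_{n_j}-g\|+\frac{\|g\|_K}{\sqrt{t^{(j)}}}\Big).$$
Given $0<\varepsilon<1$, choose $n_1,t^{(1)},n_2,t^{(2)},\dots,n_{J-1},t^{(J-1)}$ in this order, with $t^{(j)}\ge1$, so that all these errors are at most $\varepsilon$ for every sufficiently large $n_J$.

Continue the given schedule with density $1$ up to a late instant $k$ with $\lambda_k\sum_jt^{(j)}\le\varepsilon$. Since $\Lambda_k$ is compact, we can then fix $n_J$ so that also $\|\Lambda_k\xi_{n_J}\|\le\varepsilon$. Now use $q_{J-1},\dots,q_1$ for the chosen durations.

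For the target $u=-\xi_{n_J}$ we have $\|\bar e_k-S_J\|\le\varepsilon$. The variation of this run is at most $2J$, so (B.3) and Lemma B.1(b) give $\|\bar e_{k'}-S_1\|\le C_J\varepsilon$. For small $\varepsilon$, it follows that $\|\Lambda_{k'}u\|\ge\|S_1\|-2$. Finally, $u$ is an $L^2$ limit of continuous functions bounded by one, which proves (B.4). ∎

## Appendix C. Proofs in Section V

Let $V_n$ consist of the functions $e^{-bx^2}P(x)$ with $P$ a polynomial of degree at most $n$. Let $P_n$ be the orthogonal projection onto $V_n$ in $L^2$. Gram–Schmidt applied to $x^ne^{-bx^2}$ gives an orthonormal basis $(\phi_n)$, and we write $\hat f_n=\langle f,\phi_n\rangle$. We use two classical results.

- Rakhmanov's theorem [20], applied to the positive even weight $e^{-2bx^2}$, gives $x\phi_n=\beta_{n+1}\phi_{n+1}+\beta_n\phi_{n-1}$ with $\beta_n\to1/2$.
- Bernstein's theorem [15, Chapter 8], applied to $e^{bx^2}f$, gives $\limsup_n|\hat f_n|^{1/n}=1/r(f)$ for continuous $f$. Its uniform and $L^2$ forms are equivalent because $\|P\|_\infty\le(n+1)\|P\|$ for polynomials of degree $n$.

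Put
$$\sigma_n=\sqrt{(b/2)^n/n!},\qquad t_n=\frac1{\sigma_n\sigma_{n+1}},\qquad\varepsilon_n=\sqrt{\sigma_{n+1}/\sigma_n}.$$
Then $\varepsilon_n\to0$, $\sigma_{n+j}\le\sigma_n\sigma_j$, and $\sum_jB^j\sigma_j<\infty$ for every $B>0$.

### A. Separation of time scales

The next lemma is the form of the classical factorial decay of eigenvalues (compare [21]) that we need.

**Lemma C.1.** We have $\mu_n\asymp\sigma_n^2$, and
$$\|w\|_K\le C\sigma_n^{-1}\|w\|\quad(w\in V_n),\qquad\|g-P_ng\|\le C\sigma_{n+1}\|g\|_K\quad(g\in\mathscr H_K).\tag{C.1}$$
If $p$ is a bounded density and $u$ is orthogonal to $V_n$ for $\langle\cdot,\cdot\rangle_p$, then $\|T_pu\|_K\le C\|p\|_\infty\sigma_{n+1}\|u\|$.

*Proof.* The functions $2^n\sigma_nx^ne^{-bx^2}$ form an orthonormal basis of $\mathscr H_K$ [19]. The monic Legendre polynomials $\ell_n$ satisfy $\|\ell_n\|\asymp2^{-n}$ and
$$\ell_n=\sum_{m+2j=n}\frac{(-1)^jn!\,x^m}{m!\,j!\,2^j\prod_{i=1}^j(2m+2j+2i-1)},\qquad x^n=\sum_{m+2j=n}\frac{n!\,\ell_m}{m!\,j!\,2^j\prod_{i=1}^j(2m+2i+1)}.$$
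Both products are at least $\prod_{i=1}^j(m+2i)\ge\sqrt{n!/m!}$. Hence the two transition matrices between $(2^n\sigma_nx^n)$ and $(2^n\sigma_n\ell_n)$ have entries of modulus at most $b^j/j!$ on the diagonal $n-m=2j$. Their norms are at most $e^b$. With $\chi_n=2^n\ell_ne^{-bx^2}$, it follows that
$$\Big\|\sum c_n\chi_n\Big\|^2\asymp\sum c_n^2,\qquad\Big\|\sum c_n\chi_n\Big\|_K^2\asymp\sum c_n^2/\sigma_n^2.$$
Since $\sigma_n\le C\sigma_m$ for $m\le n$, this proves (C.1). The min–max principle then gives $\mu_n\asymp\sigma_n^2$. The last assertion follows from $\langle T_pu,g\rangle_K=\langle u,g-P_ng\rangle_p$. ∎

Let $N(k)=\#\{n:\mu_n>\lambda_k\}$, and let $k_N$ be the first instant with $\lambda_kt_N\le1$. Stirling's formula gives
$$N(k)\sim\frac{\tau_2\ln k}{\ln\ln k},\qquad\ln k_N\sim\frac{N\ln N}{\tau_2}.\tag{C.2}$$

A *ramp of level $n$* moves the density to a prescribed value, linearly in the time $\sum\tilde a_i$, over a duration in $[t_n,2t_n]$. A *stage of level $n$ with density $p$* is such a ramp to $p$, followed by a further duration in $[t_n,2t_n]$ at $p$. Let $\Pi_n^p$ be the projection onto $V_n$ that is orthogonal for $\langle\cdot,\cdot\rangle_p$.

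**Lemma C.2.** If the densities lie between fixed positive constants, the propagator of a stage satisfies $\|\Psi-(I-\Pi_n^p)\|_{L^2\to L^2}\le C\varepsilon_n$.

*Proof.* Write
$$\Psi u-(I-\Pi_n^p)u=(I-\Pi_n^p)(\Psi u-u)+\Pi_n^p\Psi u.$$
By (C.1) and Lemma B.1(a), the first term has norm at most $C\sigma_{n+1}\sqrt{t_n}\|u\|=C\varepsilon_n\|u\|$.

Next write $\Psi=\Psi_2\Psi_1$, where $\Psi_1$ belongs to the ramp. The operator $\Psi_2$ is self-adjoint for $\langle\cdot,\cdot\rangle_p$. For $w\in V_n$, Lemma B.1(b) and (C.1) give
$$|\langle\Psi u,w\rangle_p|=|\langle\Psi_1u,\Psi_2w\rangle_p|\le Ct_n^{-1/2}\sigma_n^{-1}\|u\|\|w\|=C\varepsilon_n\|u\|\|w\|.$$
This bounds the second term. ∎

### B. Reduction to a switched autoregression

A *filter* is a real power series $D(z)=1+\sum_{j\ge1}D_jz^j$ that is holomorphic and zero-free near the closed unit disc. It defines a positive real analytic density $p_D$, with normalizing constant $c_D$, and an operator $A_D$ on $\ell^2$:
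$$p_D(\cos\theta)=c_D|D(e^{i\theta})|^2,\qquad A_D(z_1,z_2,\dots)=\Big(-\sum_{j\ge1}D_jz_j,\ z_1,z_2,\dots\Big).$$
Put $Z_nu=(\hat u_{n+1},\hat u_{n+2},\dots)$ and $\mathbf e=(1,0,0,\dots)$.

**Lemma C.3.** Fix a filter $D$, and let $u'=(I-\Pi_n^{p_D})u$. As $n\to\infty$, uniformly in $u\in L^2$,
$$\|u'\|\le C\|Z_nu\|,\qquad\|Z_{n-1}u'-A_DZ_nu\|\le o(1)\|Z_nu\|.$$

*Proof.* The first bound follows from $\|u'\|_{p_D}\le\|u-P_nu\|_{p_D}$.

For the second, define contractions $U_n$ from $L^2$ of the unit circle to $L^2(\gamma)$ by $U_ne^{ij\theta}=\phi_{n+j}$, where $\phi_m=0$ for $m<0$. For every fixed $F$ and continuous $p$,
$$\big\|p\,U_nF-U_n\big(p(\cos\theta)F\big)\big\|\to0.$$
For $p(x)=x$ and $F=e^{ij\theta}$, this is Rakhmanov's theorem. It extends to all $F$ by density, to polynomials $p$ by induction, and to continuous $p$ by uniform approximation.

Take $F=1/D(e^{-i\theta})$. Then $U_nF\in V_n$ and $p_D(\cos\theta)F=c_DD(e^{i\theta})$. Since $Z_nu'=Z_nu$,
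$$0=\langle u',U_nF\rangle_{p_D}=c_D\Big(\langle u',\phi_n\rangle+\sum_{j\ge1}D_j\hat u_{n+j}\Big)+o(1)\|u'\|.$$
This identifies the first entry of $Z_{n-1}u'$, and the remaining entries are $Z_nu$. ∎

A *cycle* is a finite list of filters $D^{(1)},\dots,D^{(M)}$. Its contrast is that of its densities. With $A=A_{D^{(M)}}\cdots A_{D^{(1)}}$, its *growth rate* is $\limsup_l\|A^l\mathbf e\|^{1/(lM)}$.

**Lemma C.4.** For every $R<r_-(\delta)$, there is a cycle with contrast at most $\delta$ and growth rate greater than $R$.

*Proof.* We give one construction for each term in $r_-(\delta)$.

First let $M$ be the power of two in $[128\delta^{-2},256\delta^{-2})$. The Rudin–Shapiro signs $s_1,\dots,s_M$ satisfy $|\sum_js_jz^j|\le\sqrt{2M}$ for $|z|\le1$ [18]. Put
$$D^{(i)}(z)=1-\frac2M\,s_{M+1-i}\,z^{i-1}\sum_{j=1}^Ms_jz^j,\qquad i=1,\dots,M.$$
On the closed disc, $|D^{(i)}-1|\le\eta:=\sqrt{8/M}\le\delta/4$. The densities therefore lie between $\big(\frac{1-\eta}{1+\eta}\big)^2$ and its reciprocal. Their contrast is at most $\tanh(4\operatorname{artanh}\eta)\le4\eta\le\delta$.

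After $i-1$ steps of the cycle, the original entry $z_j$ occupies position $i-1+j$. Thus step $i$ creates the entry $\frac2Ms_{M+1-i}\sum_{j\le M}s_jz_j$, which ends in position $M+1-i$. Consequently
$$\sum_{j\le M}s_j(A\mathbf z)_j=2\sum_{j\le M}s_jz_j.$$
The growth rate is at least $2^{1/M}>e^{\delta^2/400}$.

Next let $h=\frac2\pi\operatorname{artanh}\delta$ and $0<\varrho<1$, and put $H(z)=h\arctan(\varrho z)$. Consider the cycle $(e^{-H},e^H)$. Since $H$ is odd, its two densities are mirror images. Since $|\operatorname{Re}\arctan z|<\pi/4$ in the unit disc, their values have ratio at most $e^{\pi h}=\frac{1+\delta}{1-\delta}$.

Start from $\mathbf e$, let $d_l$ be the entry created at step $l$, and put $G=1+\sum_{l\ge1}d_lz^l$. The recursion says precisely that $e^{-H}G$ is even and $e^HG-1$ is odd. Its unique solution is
$$G=\frac{e^H}{\cosh2H}.$$
This function has a pole at $z=i\varrho^{-1}\tanh\frac{\pi}{4h}$. Hence the growth rate is at least $\varrho\coth\frac\pi{4h}$, and we let $\varrho\to1$. ∎

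**Lemma C.5.** Let a cycle have growth rate greater than $R>1$. There are $\varepsilon,c>0$ such that every finite sequence with
$$\|\mathbf z^0-\mathbf e\|\le\varepsilon,\qquad\|\mathbf z^{l+1}-A\mathbf z^l\|\le\varepsilon\|\mathbf z^l\|$$
satisfies $\|\mathbf z^l\|\ge cR^{lM}$.

*Proof.* We use the standard invariant cone argument, after complexifying. The operator $A$ is a finite-rank perturbation of an isometry, so its spectrum outside the closed unit disc is discrete. Choose
$$R^M<\Theta_1<\Theta_2<\limsup_l\|A^l\mathbf e\|^{1/l}$$
with no spectrum in $\Theta_1\le|z|\le\Theta_2$. The Riesz decomposition $\mathbf z=\mathbf z_++\mathbf z_-$ admits equivalent norms on its two summands for which
$$|A\mathbf z_+|\ge\Theta_2|\mathbf z_+|,\qquad|A\mathbf z_-|\le\Theta_1|\mathbf z_-|.$$
Necessarily $\mathbf e_+\ne0$, so we can rescale the second norm to have $|\mathbf e_-|<|\mathbf e_+|$. For small $\varepsilon$, the vector $\mathbf z^0$ lies in the cone $|\mathbf z_-|\le|\mathbf z_+|$, with $|\mathbf z^0_+|\ge|\mathbf e_+|/2$. Within this cone,
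$$|\mathbf z_+^{l+1}|\ge(\Theta_2-C\varepsilon)|\mathbf z_+^l|,\qquad|\mathbf z_-^{l+1}|\le(\Theta_1+C\varepsilon)|\mathbf z_+^l|.$$
If $2C\varepsilon\le\Theta_2-\Theta_1$, the sequence stays in the cone, and $|\mathbf z_+^l|$ grows by at least $\Theta_1$ at each step. ∎

### C. Amplifying a coefficient of the target

**Proposition C.1.** Fix a cycle of length $M$ with growth rate greater than $R>1$, a number $B>1$, and a finite schedule of densities bounded above and away from zero that ends with density $1$. Let $N$ be sufficiently large, and let $J$ be a positive multiple of $M$ with $J\le N-\sqrt N$. Then there are two continuations, ending at the same instant $k'$, with the following properties.

(i) Their densities are real analytic and take values in the smallest interval containing the values of the cycle's densities.

(ii) They satisfy $\|p_{k+1}-p_k\|_\infty\le a_k\lambda_k$ for $k<k_N$, and $\|p_{k+1}-p_k\|_\infty\le a_k\lambda_kN^{2J}$ for $k\ge k_N$.

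(iii) Suppose that
$$\|f\|\le B,\qquad|\hat f_{N+1}|\ge B^{-N},\qquad|\hat f_m|\le B^{|m-N-1|}|\hat f_{N+1}|\ \text{ for all }m.\tag{C.3}$$
Then one of the continuations has $\|\Lambda_{k'}f\|\ge cR^J|\hat f_{N+1}|$, where $c>0$ depends only on the cycle and $R$.

*Proof.* All $o(1)$ terms refer to $N\to\infty$ and are uniform in $J$ and $f$.

*Step 1: construction.* Some density of the cycle is nonconstant, since otherwise all filters would equal $1$. So the interval in (i) contains $1$ in its interior. Fix $0<\eta<1$ so small that it also contains the values of
$$q(x)=1+\frac{2\eta}{1+\eta^2}\,x,$$
the density of the filter $1+\eta z$.

The first continuation moves along the segment from $1$ to $q$ by steps of size at most $a_k\lambda_k$. Since $\sum a_k\lambda_k=\infty$, it arrives before $k_N/2$ for large $N$. It stays at $q$ until $k_N$, and then returns to $1$ by a ramp of level $N-1$, ending at an instant $k^\circ$. The second continuation stays at $1$ until $k^\circ$. Both then perform the same stages of levels $N-1,\dots,N-J$, using the densities of the cycle periodically. This proves (i).

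We have $t_n/t_{n-1}=\frac2b\sqrt{n(n+1)}$. The total duration after $k_N$ is therefore $O(t_{N-1})=o(t_N)$. The duration of $[k_N,2k_N]$ is at least $ck_Na_{k_N}$, which is much larger than $t_N$. Hence $k'\le2k_N$, and
$$\lambda_k\asymp1/t_N\quad(k_N\le k\le k'),\qquad\sum_{k_N\le k<k'}a_k\lambda_k=o(1).\tag{C.4}$$
On a ramp of level $n\ge N-J$, each step changes the density by at most
$$Ca_k/t_n\le Ca_k\lambda_k(4N/b)^J\le a_k\lambda_kN^{2J}.$$
This proves (ii).

*Step 2: the difference at $k^\circ$.* Denote the operators of the two continuations by $\Lambda'$ and $\Lambda''$. Write
$$f=P_Nf+\hat f_{N+1}\phi_{N+1}+f_{\rm tail}.$$
If $p$ is affine, then $\phi_m$ is orthogonal to $V_{m-2}$ for $\langle\cdot,\cdot\rangle_p$. So Lemma C.1, (C.3) and $\sigma_{n+j}\le\sigma_n\sigma_j$ give
$$\|P_Nf\|_K\le C\sum_{m\le N}\frac{|\hat f_m|}{\sigma_m}\le\frac{C|\hat f_{N+1}|}{\sigma_N},\qquad\|T_pf_{\rm tail}\|_K\le C\sum_{m\ge N+2}\sigma_{m-1}|\hat f_m|\le C\sigma_{N+1}|\hat f_{N+1}|.$$
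On $[k^\circ/2,k^\circ]$, both continuations have affine densities and variation at most one. By (C.2), $\|f\|/k_N=o(B^{-N})$. Thus Lemma B.1(c) and (C.4) give, for either continuation,
$$\Lambda_{k^\circ}f=P_Nf+\hat f_{N+1}\big(\Lambda_{k^\circ}\phi_{N+1}+o(1)\big)\quad\text{in }L^2.\tag{C.5}$$
The same lemmas give $\Lambda''_{k^\circ}\phi_{N+1}=o(1)$, because $\|L\phi_{N+1}\|_K\le C\sigma_{N+1}$.

For the first continuation, let $w=\Pi_N^q\phi_{N+1}$. Apply the two estimates of Lemma B.1(c) to $w$ and to $\phi_{N+1}-w$, respectively. By Lemma C.1,
$$\Lambda'_{k_N}\phi_{N+1}=w+o(1).$$
Lemma C.3, with the filter $1+\eta z$, shows that $Z_{N-1}w=\eta\mathbf e+o(1)$.

Consider next the mean error for the target $\phi_{N+1}$ on the return ramp. By (B.3), (C.4) and Lemma B.1(b), it stays bounded and $\bar e_{k^\circ}=\Psi\bar e_{k_N}+o(1)$. By Lemma B.1(a) and (C.1),
$$\|Z_{N-1}(\Psi-I)\bar e_{k_N}\|\le C\sigma_N\sqrt{t_{N-1}}=o(1).$$
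So the ramp changes the coefficients of degree at least $N$ by $o(1)$ in $\ell^2$. Combining this with (C.5), we find that
$$u_0:=\frac{\Lambda'_{k^\circ}f-\Lambda''_{k^\circ}f}{\eta\hat f_{N+1}}\qquad\text{satisfies}\qquad\|u_0\|\le C,\quad Z_{N-1}u_0=\mathbf e+o(1).$$

*Step 3: amplification.* Let $u_j$ be the image of $u_0$ under the propagators of the first $j$ stages, and put $\mathbf z^j=Z_{N-1-j}u_j$. All levels are at least $\sqrt N$. Reading the filter index modulo $M$, Lemmas C.2 and C.3 give, uniformly in $j$,
$$\|\mathbf z^j-A_{D^{(j)}}\mathbf z^{j-1}\|\le o(1)\|u_{j-1}\|,\qquad\|u_j\|\le C\|\mathbf z^{j-1}\|+o(1)\|u_{j-1}\|.$$
Since $\|A_D\mathbf z\|\ge\|\mathbf z\|$, induction gives $\|u_j\|\le C_*\|\mathbf z^j\|$ for a fixed large $C_*$ and all large $N$. Composing $M$ steps, we obtain
$$\|\mathbf z^{(l+1)M}-A\mathbf z^{lM}\|\le o(1)\|\mathbf z^{lM}\|.$$
Lemma C.5 now gives $\|u_J\|\ge cR^J$.

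The two continuations coincide from $k^\circ$ on, so (3) yields
$$\Lambda'_{k'}f-\Lambda''_{k'}f=\eta\hat f_{N+1}\,u_J\prod_{k^\circ\le k<k'}(1-a_k\lambda_k).$$
The product tends to one by (C.4). The triangle inequality proves (iii). ∎

### D. Proofs of the main results

**Proof of Theorem 5.1.** Write $f=f^\star$.

(i) Choose $r_+(\delta)<r<r(f)$, so that $|\hat f_m|\le Cr^{-m}$. Then
$$\|f-P_nf\|\le Cr^{-n},\qquad\|P_nf\|_K\le C\sum_{m\le n}r^{-m}/\sigma_m\le Cr^{-n}/\sigma_n.$$
For $n=N(k)-1$ we have $\lambda_k<\mu_n\le C\sigma_n^2$, and hence $\mathcal A(\lambda_k)\le Cr^{-2N(k)}$. Since $J_k\le N(k)$, Theorem 4.1 gives
$$\mathbb E\|f_k-f\|^2\le C(r_+/r)^{2N(k)}+Cr_+^{2N(k)}k^{-(\tau_1-2\tau_2)}.$$
Both terms tend to zero by (C.2).

(ii) Choose $r(f)<r<R<r_-(\delta)$, a cycle from Lemma C.4, and $B>\max\{r,\|f\|\}$. Infinitely many $n$ satisfy $|\hat f_n|\ge r^{-n}$. For such an $n$, let $N+1$ maximize $m\mapsto B^{-|m-n|}|\hat f_m|$. Then the last condition in (C.3) holds, and
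$$B\ge|\hat f_{N+1}|\ge B^{|N+1-n|}r^{-n}\ge r^{-N-1}.$$
In particular $B^{N+2}\ge(B/r)^n$, so $N\to\infty$ with $n$. Thus (C.3) and $|\hat f_{N+1}|\ge r^{-N-1}$ hold for arbitrarily large $N$.

Let $J$ be the largest multiple of $M$ not exceeding $N-\sqrt N$. Since $R^Jr^{-N-1}\to\infty$, Proposition C.1 gives a continuation with $\|\Lambda_{k'}f\|$ as large as we wish. Return to density $1$ by steps of size at most $a_k\lambda_k$, and repeat, requiring $\|\Lambda_{k'}f\|\ge l$ in round $l$. The resulting schedule is divergent and has contrast at most $\delta$. ∎

**Proof of Corollary 5.1.** Parts (i) and (ii) follow from Theorem 5.1, since $r_-(\delta)>1$, $r_+(\delta)\to1$ as $\delta\to0$, and $r_-(\delta)\to\infty$ as $\delta\to1$.

For (iii), modify round $l\ge2$ of the preceding construction. Use a cycle of contrast at most $1/l$ and growth rate greater than some $R>1$. Since $r(f^\star)=1$, we can take $1<r<R^{1/l}$. Let $J$ be the largest multiple of $M$ not exceeding $N/l$. Then still $R^Jr^{-N-1}\to\infty$. In this round $\|p_k-1\|_\infty\le2/(l-1)$, and (C.2) gives $N^{2J}\le k^{2/l}$ for $k\ge k_N$ and large $N$. ∎

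**Proof of Theorem 5.2.** Suppose that $\ln\omega_k=O(\ln\ln k)$. By (C.2), there is a fixed integer $j$ with $\omega_k=o(N(k)^j)$. With $N=N(k)$, Lemma C.1 gives
$$\mu_{N-1-j}\ge cN^j\mu_{N-1}>\omega_k\lambda_k$$
for large $k$. Hence $J_k\le j$, and Theorem 4.1 gives consistency.

Now suppose that the condition fails. By (C.2) and the monotonicity of $\omega_k$, for every $J$ there are arbitrarily large $N$ with $\omega_{k_N}\ge N^{2J}$. Fix a cycle of contrast at most $\delta$ with growth rate greater than some $R>1$, and let
$$f(x)=e^{-bx^2}\cos\big((N+1)\arccos x\big).$$
Then $\|f\|_\infty\le1$. Its Chebyshev factor has leading coefficient $2^N$, so
$$|\hat f_{N+1}|=\|f-P_Nf\|\ge e^{-b}2^N\|\ell_{N+1}\|\ge c_0>0.$$
Thus (C.3) holds with $B=\max\{2,1/c_0\}$. For every positive multiple $J$ of $M$, Proposition C.1 gives a continuation that satisfies (4) with constant one and has
$$\|\Lambda_{k'}\|_{C[-1,1]\to L^2}\ge cc_0R^J.$$
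Return to density $1$ by steps of size at most $a_k\lambda_k$, and repeat with $J\to\infty$. By the Banach–Steinhaus theorem, the resulting schedule is divergent for some continuous target. ∎

## References

[1] Y. Chen, T. Li and X. Zhang, "Online regularized statistical learning in reproducing kernel Hilbert space with non-stationary data," arXiv:2404.03211.

[2] S. Smale and Y. Yao, "Online learning algorithms," *Found. Comput. Math.*, vol. 6, 2006.

[3] P. Tarrès and Y. Yao, "Online learning as stochastic approximation of regularization paths: Optimality and almost-sure convergence," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] Y. Ying and M. Pontil, "Online gradient descent learning algorithms," *Found. Comput. Math.*, vol. 8, 2008.

[5] A. Dieuleveut and F. Bach, "Nonparametric stochastic approximation with large step-sizes," *Ann. Statist.*, vol. 44, 2016.

[6] S. Smale and D.-X. Zhou, "Online learning with Markov sampling," *Anal. Appl.*, vol. 7, 2009.

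[7] T. Hu and D.-X. Zhou, "Online learning with samples drawn from non-identical distributions," *J. Mach. Learn. Res.*, vol. 10, 2009.

[8] X. Zhang, T. Li, Y. Chen and Q. Long, "Decentralized online learning for random inverse problems over graphs," arXiv:2303.11789.

[9] N. Cesa-Bianchi, A. Conconi and C. Gentile, "On the generalization ability of on-line learning algorithms," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[10] P. Amortila, T. Cao and A. Krishnamurthy, "Mitigating covariate shift in misspecified regression with applications to reinforcement learning," *Proc. COLT*, 2024.

[11] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe and M. White, "Resonance in weight space: Covariate shift can drive divergence of SGD with momentum," arXiv:2203.11992.

[12] I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" *Proc. COLT*, 2022.

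[13] S. Fackler, "J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms," *Ann. Inst. H. Poincaré C*, vol. 34, 2017.

[14] S. Bechtel, C. Mooney and M. Veraar, "Counterexamples to maximal regularity for operators in divergence form," arXiv:2401.05550.

[15] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[16] R. B. Platte and T. A. Driscoll, "Polynomials and potential theory for Gaussian radial basis function interpolation," *SIAM J. Numer. Anal.*, vol. 43, 2005.

[17] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[18] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, 1959.

[19] I. Steinwart, D. Hush and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[20] E. A. Rakhmanov, "On the asymptotics of the ratio of orthogonal polynomials. II," *Math. USSR-Sb.*, vol. 46, 1983.

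[21] H. Widom, "Asymptotic behavior of the eigenvalues of certain integral equations. II," *Arch. Rational Mech. Anal.*, vol. 17, 1964.
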